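\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{paralist}
\usepackage[ruled,vlined,noend,linesnumbered]{algorithm2e}

\newcommand{\ltot}{l_{\mathit{tot}}}
\newcommand{\lmax}{l_{\mathit{max}}}
\newcommand{\limit}[1]{l_{\mathit{max},#1}}
\newcommand{\impr}{\mathit{impr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Less Patience Required: A Short Convergence Proof for Pairwise Load
Balancing with Non-Binding Load Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A busy server can pass requests to a distant one, at the price of a
communication delay. Skowron and Rzadca proposed to optimize this trade-off by
repeatedly balancing a random pair of servers. For $m$ servers with
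non-decreasing, convex, twice-differentiable load functions, their main theorem
states that the error falls from $e_0$ to $e_d$ within $O(m^3Ke_0/e_d^2)$
expected steps. Here $K$ is the squared total load times a bound on the
curvature of the processing costs.

We give a short, self-contained proof of the sharper bound
$2m^2(1+\ln(e_0/e_d)+4K/e_d)$. One explicit proportional transfer replaces the
original analysis of paths and negative cycles in an error graph.

We assume that no balancing step is cut short by a server's hard load limit.
The original proof assumes this tacitly, and we show with three servers that the
theorem is false otherwise. The original bound also omits a term that matters
only when $e_d>K$; ours covers that range too.
\end{abstract}

\section{Introduction}\label{sec:intro}

A user waits twice for every request: while it travels and while it is served.
A nearby server keeps the first wait short, but if that server is crowded, one
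on another continent may answer sooner. A service with many sites must therefore
decide how much of each site's demand to handle elsewhere, preferably without a
coordinator.

Skowron and Rzadca~\cite{SR14} study this problem for divisible load, constant
latencies, and processing times that grow convexly with the load. In their
distributed algorithm, two randomly chosen servers pool their requests and divide
them in the best way. The main theorem of their
paper~\cite[Theorem~19]{SR14} bounds the expected number of such steps needed to
come close to the global optimum. It rests on an estimate of the error in terms
of the gains available to pairs~\cite[Theorem~18]{SR14}. To prove the estimate,
they encode the difference between the current and the optimal solution as a
labeled graph. One lemma propagates inequalities along paths when the graph has
no negative cycles. A second lemma rearranges the negative cycles and charges
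their cost to edges.

We need neither lemma. Let every server spread the requests of each owner in the
proportions in which the optimal solution spreads that owner's requests. By
convexity, the first-order gains of these transfers add up to at least the error.
Each transfer involves only two servers, so balancing those two servers is at
least as good as performing any fraction of the transfer. Summing over the pairs
gives the estimate.

Liu~et~al.~\cite{Liu} proved the convergence of distributed algorithms for
geographical load balancing in a queuing model. The pairwise step studied here
was introduced for linear load functions in~\cite{SR12}.

The closest techniques come from convex optimization. Bounding the error by a
linearization and then taking a damped step goes back to Frank and
Wolfe~\cite{FW}. Hush and Scovel~\cite{HS}, List and Simon~\cite{LS}, and
Beck~\cite{Beck} analyze methods that change only a few coordinates at a time.
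Necoara and Patrascu~\cite{NP} show that proximal steps on random pairs of
blocks, under one linear constraint, make the expected error inversely
proportional to the number of steps. They too write a global move as a sum of
pairwise moves, using conformal decompositions into elementary vectors and an
inequality for separable convex functions.
Reddi~et~al.~\cite[Theorem~6]{Reddi} extend that rate to a vector sum constraint,
which is the form our problem takes when the load limits are dropped. The general
plan and the $1/e_d$ rate thus belong to this literature. Our simplification is
to write the pairwise moves down by a product formula, so that no decomposition
theorem, sign condition or proximal subproblem is needed. We pass from one-step
progress to expected time by the standard variable drift
argument~\cite{KUW,Lengler}, which we include.

\medskip
\textbf{Our results.}
\begin{inparaenum}[(i)]
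\item Assuming that load limits do not block the balancing steps, we give short
proofs of the error estimate and the convergence theorem of~\cite{SR14}, both
with better bounds (Section~\ref{sec:convergence}). We also prove the property of
a single step that they require (Section~\ref{sec:optimality}), so no result
of~\cite{SR14} is used.
\item We show that both statements fail without this assumption, which is not
stated in~\cite{SR14}, and we give conditions under which it holds
(Section~\ref{sec:limits}).
\end{inparaenum}
The separate, centralized algorithm of~\cite{SR14} is not treated here.

\section{Preliminaries}

We recall the model of~\cite{SR14} and record the one inequality that the
convergence proof takes from it.

\subsection{Model}

\noindent\textbf{Servers and assignments.}\quad
There are $m$ servers. Server $k$ owns $n_k\ge0$ divisible requests, and
$\ltot=\sum_k n_k>0$. An \emph{assignment} $r$ places $r_{ki}\ge0$ requests of
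owner $k$ on server $i$, with $\sum_i r_{ki}=n_k$. The \emph{load} of $i$ is
$l_i=\sum_k r_{ki}$. Each server has a \emph{load limit} $\limit{i}>0$, and
$\lmax=\max_i\limit{i}$. An assignment is \emph{feasible} if $l_i\le\limit{i}$
for all $i$. Server $i$ is \emph{full} if $l_i=\limit{i}$.

\medskip
\noindent\textbf{Load functions.}\quad
Under load $l$, server $i$ takes average time $f_i(l)$ per request, hence total
time $h_i(l)=lf_i(l)$. On $[0,\limit{i}]$ the function $f_i$ is twice
differentiable, with $0\le f_i'\le U_1$ and $0\le f_i''\le U_2$. Put
\[
U=2U_1+\lmax U_2,\qquad K=U\ltot^2 .
\]
Then $h_i''=2f_i'+lf_i''$ lies in $[0,U]$. For the analysis only, we continue
$h_i$ beyond $\limit{i}$ along its tangent. Thus $h_i'$ is non-decreasing and
$U$-Lipschitz on $[0,\infty)$.

\medskip
\noindent\textbf{Delays and the total processing time.}\quad
A request of $k$ placed on $i$ incurs a latency $c_{ki}\ge0$, with $c_{kk}=0$.
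We need neither symmetry nor the triangle inequality. The cost of an assignment
is
\[
C(r)=\sum_i h_i(l_i)+\sum_{k,i}c_{ki}r_{ki}.
\]
Fix a feasible assignment $r^*$ of minimum cost. The \emph{error} of a feasible
$r$ is $e=C(r)-C(r^*)$.

\subsection{Marginal costs}

The \emph{marginal cost} of owner $k$ on server $i$ in assignment $r$ is
$g_{ki}=h_i'(l_i)+c_{ki}$. Since each $h_i'$ is non-decreasing and $U$-Lipschitz,
every assignment $r'$, with loads $l'_i$, satisfies
\begin{equation}\label{eq:taylor}
0\;\le\;C(r')-C(r)-\sum_{k,i}g_{ki}(r'_{ki}-r_{ki})
\;\le\;\frac U2\sum_i(l_i'-l_i)^2 .
\end{equation}

\section{Distributed algorithm}

The algorithm starts from a feasible assignment. As in the analysis
in~\cite{SR14}, each \emph{step} draws one of the $m^2$ ordered pairs $(i,j)$
uniformly and independently. If $i=j$, nothing happens. Otherwise the pair runs
Algorithm~\ref{alg:balance}, with any fixed rule for breaking ties. This is
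Algorithm~2 of~\cite{SR14}, written in terms of the target load of $j$ instead of
the amount transferred.

\begin{algorithm}[ht]
$s\leftarrow l_i+l_j$\;
$J\leftarrow\{z\in[0,s]: s-z\le\limit{i},\ z\le\limit{j}\}$\;
move all requests from $j$ to $i$\;
\ForEach{owner $k$, in non-decreasing order of $\delta_k=c_{kj}-c_{ki}$}{
  $z_k\leftarrow$ a minimizer of $P_k(z)=h_i(s-z)+h_j(z)+\delta_kz$ on $J$\;
  move requests of $k$ from $i$ to $j$ until $l_j\ge z_k$ or none are left\;
}
\caption{Balancing servers $i$ and $j$.}
\label{alg:balance}
\end{algorithm}

\begin{definition}[Blocked step]
A step is \emph{blocked} if, when it ends, one of its two servers is full and the
other holds requests whose marginal cost is strictly smaller on the full server.
\end{definition}

\subsection{Optimality}\label{sec:optimality}

A \emph{redistribution} between $i$ and $j$ is an assignment obtained by moving
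requests between these two servers only. The following lemma corresponds
to~\cite[Theorem~14]{SR14}, from which we take the idea of looking at the last
owner that moves.

\begin{lemma}\label{lem:pair}
A step on $i\ne j$ returns a feasible assignment. If the step is not blocked, no
redistribution between $i$ and $j$, feasible or not, has a lower cost.
\end{lemma}

\begin{proof}
Let $r$ be the returned assignment and $y$ the load of $j$ in it, so that
$P_k'(y)=g_{kj}-g_{ki}$. If $r_{ki}>0$, then $y\ge z_k$, because $l_j$ only grows
in the loop. If $y>0$, then $y\le z_p$, where $p$ is the last owner that moved a
positive amount. Hence $y\ge\min J$ (trivially so if $y=s$) and $y\le\max J$
(trivially so if $y=0$), and $r$ is feasible. Moreover:
\begin{compactenum}[(a)]
\item If $r_{ki}>0$ and $j$ is not full, then $z_k\le y<\max J$. By convexity
$P_k'(y)\ge0$, that is, $g_{ki}\le g_{kj}$.
\item If $r_{kj}>0$ and $i$ is not full, then $\min J<y\le z_p$ and
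$\delta_k\le\delta_p$. So $P_k'(y)\le P_p'(y)\le0$, that is, $g_{kj}\le g_{ki}$.
\end{compactenum}
If the step is not blocked, the same inequalities between marginal costs hold for
full servers, by definition. Every request is then on the server of the pair
where its marginal cost is lowest. So for any redistribution $r'$ we have
$\sum_{k,q}g_{kq}(r'_{kq}-r_{kq})\ge0$, and~\eqref{eq:taylor} gives
$C(r')\ge C(r)$.
\end{proof}

\subsection{Convergence}\label{sec:convergence}

Let $\impr_{ij}$ be the decrease in cost that a step on $(i,j)$ would achieve
from the current assignment. We first bound the error by these quantities.

\begin{theorem}\label{thm:estimate}
Let $r$ be a feasible assignment from which no step is blocked, and let $e$ be
its error. For every $\epsilon>0$,
\[
e\le\sum_{i,j}\impr_{ij}
 +\frac{U\ltot}{\epsilon}\max_{i,j}\impr_{ij}+\epsilon\ltot .
\]
\end{theorem}

\begin{proof}
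Ignoring owners with $n_k=0$, define
\[
x_{kij}=\frac{r_{ki}\,r^*_{kj}}{n_k},\qquad
x_{ij}=\sum_k x_{kij},\qquad
a_{ij}=\sum_k x_{kij}(g_{ki}-g_{kj}).
\]
Then $\sum_j x_{kij}=r_{ki}$, $\sum_i x_{kij}=r^*_{kj}$, and
$\sum_{i,j}x_{ij}=\ltot$. The left inequality in~\eqref{eq:taylor} gives
\[
e\le\sum_{k,i}g_{ki}(r_{ki}-r^*_{ki})=\sum_{i,j}a_{ij}.
\]
Fix $i\ne j$ and $t\in(0,1]$. Moving $tx_{kij}\le r_{ki}$ requests of each owner
$k$ from $i$ to $j$ is a redistribution that changes two loads by $tx_{ij}$. By
Lemma~\ref{lem:pair} and the right inequality in~\eqref{eq:taylor},
\[
\impr_{ij}\ge ta_{ij}-Ut^2x_{ij}^2 .
\]
This also holds for $i=j$, where $\impr_{ii}=a_{ii}=0$. Take
$t=\epsilon/(\epsilon+Ux_{ij})$. Then $Utx_{ij}\le\epsilon$, so dividing by $t$
yields
\[
a_{ij}\le\Bigl(1+\frac{Ux_{ij}}{\epsilon}\Bigr)\impr_{ij}+\epsilon x_{ij}.
\]
Summing over $i$ and $j$ proves the theorem.
\end{proof}

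In~\cite[Theorem~18]{SR14} the same three terms carry the additional factors
$2m$, $11$ and $m+1$. The main theorem now follows by one choice of $\epsilon$.

\begin{theorem}\label{thm:main}
Let the initial error be $e_0$, let $0<e_d<e_0$, and assume that no blocked step
can occur while the error exceeds $e_d$. The number $T$ of steps until the error
is at most $e_d$ satisfies
\[
\mathbb{E}[T]\le2m^2\Bigl(1+\ln\frac{e_0}{e_d}+\frac{4K}{e_d}\Bigr).
\]
\end{theorem}

\begin{proof}
Suppose that the current error is $e>e_d$. By Lemma~\ref{lem:pair}, all
$\impr_{ij}$ are non-negative and the next error $e'$ lies in $[0,e]$.
Theorem~\ref{thm:estimate} with $\epsilon=e/(2\ltot)$ gives
$e/2\le(1+2K/e)\sum_{i,j}\impr_{ij}$. Thus, given the past,
\[
\mathbb{E}[e-e']=\frac1{m^2}\sum_{i,j}\impr_{ij}\ge\frac1{w(e)},
\qquad\text{where}\quad w(u)=2m^2\Bigl(\frac1u+\frac{2K}{u^2}\Bigr).
\]
Let $\Phi(e)=\int_0^e w(\max\{u,e_d\})\,du$. Since $w$ is decreasing,
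$\Phi(e)-\Phi(e')\ge(e-e')w(e)$. So each step taken with error above $e_d$ lowers
$\Phi$ by at least $1$ in expectation. As $\Phi\ge0$, summing over the steps
gives
\[
\mathbb{E}[T]=\sum_{\tau\ge0}\Pr[T>\tau]\le\Phi(e_0)
=2m^2\Bigl(1+\ln\frac{e_0}{e_d}+\frac{4K}{e_d}-\frac{2K}{e_0}\Bigr).\qedhere
\]
\end{proof}

It remains to compare this with the bound $O(m^3Ke_0/e_d^2)$ stated
in~\cite[Theorem~19]{SR14}. That paper has the standing assumption of
\emph{efficient $\epsilon$-load processing}: $f_k(0)<c_{ki}+f_i(0)$ for $k\ne i$.
We have not needed it so far.

\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:main}, suppose that $e_d\le K$. Then
\[
\mathbb{E}[T]\le\frac{10\,m^2Ke_0}{e_d^2}
=O\Bigl(\frac{\ltot^2(U_1+\lmax U_2)\,e_0\,m^2}{e_d^2}\Bigr).
\]
The condition $e_d\le K$ is automatic if $\epsilon$-load processing is efficient
and every request starts on its owner's server.
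\end{corollary}

\begin{proof}
We have $1+\ln(e_0/e_d)\le e_0/e_d$, and both $e_0/e_d$ and $K/e_d$ are at most
$Ke_0/e_d^2$. For the last claim, the initial cost is
$\sum_k h_k(n_k)\le\sum_k n_kf_k(0)+K/2$, whereas
$C(r^*)\ge\sum_{k,i}r^*_{ki}(f_i(0)+c_{ki})\ge\sum_k n_kf_k(0)$. Hence
$e_d<e_0\le K/2$.
\end{proof}

For an arbitrary start and $e_d>K$, no bound proportional to $K$ can hold in
general: constant load functions have $K=0$, yet $T\ge1$. The proof
in~\cite{SR14} discards an additive term at a step marked ``$\approx$''. With
that term kept, its bound reads $O(m^3(e_0/e_d)(1+K/e_d))$, and
Theorem~\ref{thm:main} implies this for all $0<e_d<e_0$.

The results also allow forbidden relays ($c_{ki}=\infty$), for which we delete
the variables $r_{ki}$. In a step, requests admitted by only one of the two
servers stay there as a fixed background load, and the proof of
Lemma~\ref{lem:pair} applies to the remaining requests. The proof of
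Theorem~\ref{thm:estimate} is unchanged, because $x_{kij}>0$ only if $r_{ki}>0$
and $r^*_{kj}>0$.

\section{Load limits}\label{sec:limits}

The convergence proof is complete. This section explains its assumption.

In~\cite{SR14} a load above the limit has infinite cost, but the convergence
analysis treats a profitable transfer as possible whenever the sender has the
requests. The case distinction in its Lemma~15 has no case for a full receiver,
and the trial transfer in its Lemma~17 is checked only against the sender's
supply. That analysis therefore presupposes that steps are not blocked. No other
proof can simply drop this assumption.

\begin{proposition}\label{prop:stuck}
There is a three-server instance satisfying all the stated assumptions
of~\cite{SR14} on which the algorithm, started with every request on its owner's
server, keeps an error above $17$ forever with probability at least $2/9$.
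\end{proposition}

\begin{proof}
Let all latencies between distinct servers be $70$. Servers $1$ and $2$ each own
$12$ requests, have limit $12$, and have load function $l^2$. Server $3$ owns
nothing, has limit $1$, and has load function $144l$. All load functions vanish
at $0$, so $\epsilon$-load processing is efficient. They also take a common value
at their limits, as~\cite{SR14} requires.

With probability $2/9$ the first step balances servers $1$ and $3$. The convex
function $(12-z)^3+144z^2+70z$ has derivative $-5$ at $z=1$, so the step produces
$r_{11}=11$, $r_{13}=1$, $r_{22}=12$. Now every feasible change within a pair
strictly raises the cost. For $\{1,3\}$ we have just seen this. For $\{1,2\}$ it
follows from~\eqref{eq:taylor}, since $g_{11}=363<502=g_{12}$ and
$g_{22}=432<433=g_{21}$. Servers $2$ and $3$ are both full and can only swap
requests, which adds latency for owner $2$ and saves none for owner $1$.

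Steps never raise the cost (Lemma~\ref{lem:monotone} below), so the assignment
stays fixed, at cost $3273$. But sending half a unit from each of servers $1$ and
$2$ to server $3$ costs only $3255.75$.
\end{proof}

Thus $\mathbb{E}[T]=\infty$ for $e_d=17$. The error estimate fails as well, since
all $\impr_{ij}$ vanish at a non-optimal assignment. The lemma used above says
that even a blocked step does the best it can.

\begin{lemma}\label{lem:monotone}
Every step on $i\ne j$ returns a cheapest feasible redistribution between $i$ and
$j$. In particular, it does not raise the cost.
\end{lemma}

\begin{proof}
Let $r$ be the returned assignment. Any feasible redistribution arises from $r$
by swaps of equal amounts and a one-way transfer to a server that is not full.
By~\eqref{eq:taylor} it suffices to show that these have non-negative marginal
cost. For the transfer this is (a) or (b) in the proof of Lemma~\ref{lem:pair}.
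Swapping requests of $k$ on $i$ with requests of $k'$ on $j$ costs
$\delta_k-\delta_{k'}$ per unit. Suppose that $\delta_k<\delta_{k'}$. Adding
$P_k(z_k)\le P_k(z_{k'})$ and $P_{k'}(z_{k'})\le P_{k'}(z_k)$ gives
$z_k\ge z_{k'}$. The turn of $k$ came first and left requests on $i$, so it ended
with $l_j\ge z_k\ge z_{k'}$. Then $k'$ moved nothing to $j$, a contradiction.
\end{proof}

Each of the following conditions rules out blocked steps.
\begin{compactenum}[(i)]
\item All limits are at least $\ltot$, as one may assume in the batch model
of~\cite{SR12}. The partner of a full server is then empty.
\item Every feasible assignment with a full server costs more than the initial
one. By Lemma~\ref{lem:monotone}, no step then ends with a full server. In the
queuing model $f_i(l)=1/(\mu_i-l)$, this holds for any given start with all
$l_i<\mu_i$ once the limits are close enough to the rates $\mu_i$, because
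$h_i(l)\to\infty$ as $l\to\mu_i$.
\end{compactenum}

\section{Conclusions}

When load limits do not block its steps, random pairwise balancing reaches error
$e_d$ within $2m^2(1+\ln(e_0/e_d)+4K/e_d)$ expected steps. The proof compares each
step with a fraction of the transfer $r_{ki}r^*_{kj}/n_k$. Marginal costs account
for processing and communication together, so load imbalance and wasteful routing
need no separate treatment.

When the limits do block steps, an assignment can be optimal for every pair
without being optimal for the system. A descent method for that case must
sometimes involve more than two servers in a step, or relax the limits.

\end{document}
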